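\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LH}{\mathbb{L}(\mathcal{H})}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\III}{\mathrm{III}}
\newcommand{\cII}{\overline{\mathrm{II}}}
\newcommand{\cIV}{\overline{\mathrm{IV}}}

\title[The U-curve of a Learning Space]{The U-curve of a Learning Space: a bias-variance law for empirical risk minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Model Selection rests on two beliefs: that the smaller of two nested models containing the target is learned better, and that the error along a chain of models is U-shaped. Both are usually justified by comparing upper bounds. This paper determines the form in which they hold for the actual error of empirical risk minimization, for all models of finite VC dimension and all distributions under which the best hypothesis of the larger model is unique. We prove that, up to a remainder of order $D\log^3 N/N$ in dimension $D$, enlarging a model reduces the area under the tail of its learning curve by no more than it reduces its bias. It follows that every rate $n^{-\beta}$, $1/2<\beta<1$, attained on a model is attained on each submodel containing its target, and that the cumulative error is U-shaped on every chain, up to a sharp factor of three. Conversely, every system of nonincreasing curves obeying this law is a scaling limit of the learning curves of Learning Spaces. We also give a cross-validation estimator with no penalty term under which a non-exhaustive search finds the target model with probability tending to one.
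\end{abstract}

\maketitle

\section{Introduction}

A classification problem consists of a hypotheses space $\Hs$, a sample $\D_N$ from an unknown distribution $P$, and a rule that turns the sample into a hypothesis. The basic rule is Empirical Risk Minimization (ERM) on a model $\M\subset\Hs$. Its excess error has two parts: the bias of $\M$, and the estimation error within $\M$. The first decreases as $\M$ grows. Vapnik-Chervonenkis (VC) theory \cite{vapnik} bounds the second by a quantity that increases as $\M$ grows.

Marcondes, Simonis and Barrera \cite{msb} build an approach to Model Selection on this picture (see also \cite{mp}). They arrange the candidate models in a poset, called a Learning Space, and rely on two principles. The first is a form of Occam's razor: the best model on which to learn is the \emph{target model} $\M^\star$, the simplest one containing an optimal hypothesis. The second is the \emph{U-curve phenomenon} \cite{hughes,ris}: along a chain of models the error falls and then rises, so the poset need not be searched exhaustively. They ask which Learning Spaces have such a property.

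Neither principle follows from VC theory, since an increasing upper bound does not make the estimation error increase. Indeed, the error may descend several times along a chain \cite{belkin,chen}, and in the Gaussian sequence model a smaller convex constraint containing the truth may give a larger risk \cite{alghattas}. Even the Partition Lattice, the example offered in \cite{msb}, fails the weak U-curve property defined there (see Appendix \ref{AppB}). The question is then whether anything ties together the actual errors of nested models.

In this paper, we show that there is such a tie, and we identify it. Draw the expected estimation error of $\M$ at sample size $Nu^2$ against $u\geq1$, and let $\cII_N(\M)$ be the area under this curve. If $\M\subset\M'$, and the best hypothesis of $\M'$ is unique, then
\begin{equation}\label{law}
\cII_N(\M)\ \leq\ \cII_N(\M')+\big[\text{bias of }\M-\text{bias of }\M'\big],
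\end{equation}
up to a factor $1+\lambda$ and a term of order $D\log^3N/(\lambda N)$, for any $\lambda\in(0,1)$, where $D$ bounds the VC dimensions. No smoothness, convexity or quantitative margin condition is assumed, and ties may be broken in any way. Thus a larger model with the same bias can postpone its estimation error to greater sample sizes, but cannot avoid it. Both principles follow in precise forms. We then prove a converse: apart from the monotonicity of each curve, \eqref{law} is the only constraint on the scaling limits of the learning curves of a Learning Space.

The closest earlier results locate the excess error of ERM at the maximizer of an expected local supremum minus a drift \cite{bm,chatterjee}, or bound it by local complexities \cite{kolt06}. We start from the same variational idea. For convex sets in the Gaussian sequence model, the representation of Gaussian width as an integral over noise levels in \cite{pz} is an analogue of our Theorem \ref{ThArea}. Our converse is in the spirit of Cover and Van Campenhout \cite{cover}, who showed that monotonicity is the only restriction on the ordering of the \emph{biases} of feature subsets. We know of no earlier comparison, for a fixed distribution, of the learning curves of arbitrary nested VC classes.

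Section \ref{Sec2} fixes the notation, and Section \ref{Sec3} presents the law \eqref{law} and the razor. Section \ref{Sec4} derives the U-curve property and the converse. Section \ref{Sec5} treats cross-validation and the search for the target model, and Section \ref{Sec6} discusses the results. Proofs are in Appendix \ref{AppA}.

\section{Learning Spaces and learning curves}\label{Sec2}

\subsection{Learning of hypotheses}

Let $\D_n=\{(X_l,Y_l):1\leq l\leq n\}$ be independent copies of a pair $(X,Y)$ with values in $\mathcal X\times\{0,1\}$ and distribution $P$. For a measurable $h:\mathcal X\to\{0,1\}$, write
\[
L(h)\coloneqq\Prob(h(X)\neq Y),\qquad L_{\D_n}(h)\coloneqq\frac1n\sum_{l=1}^n\mathbf 1\{h(X_l)\neq Y_l\},
\]
and let $\mathrm{dist}(h,g)\coloneqq\Prob(h(X)\neq g(X))$. A \emph{model} is a nonempty subset $\M$ of $\Hs$, and $L(\M)\coloneqq\inf_{h\in\M}L(h)$.

We denote by $\hat h_\M(\D_n)$ any measurable choice of a minimizer of $L_{\D_n}$ on $\M$. The choice may be randomized and may vary with $\M$ and $n$. We take $\Hs$ countable to avoid questions of measurability. The proofs are unchanged for models consisting of pointwise limits of sequences from a countable subfamily, such as linear classifiers. Unless said otherwise, $C$ is an absolute constant whose value may change between occurrences.

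\subsection{Learning Spaces}

Following \cite{msb}, a \emph{Learning Space} $\LH$ is a finite family of models of finite VC dimension which covers $\Hs$ and in which $\M\subsetneq\M'$ implies $d_{VC}(\M)<d_{VC}(\M')$. Throughout, $D\geq1$ is an upper bound on the VC dimensions of its models. A model is \emph{optimal} if $L(\M)=L(\Hs)$, and a target model $\M^\star$ is an optimal model of least VC dimension.

\begin{definition}
A model $\M$ is \emph{identifiable} under $P$ if the diameter, in $\mathrm{dist}$, of $\{h\in\M:L(h)\leq L(\M)+r\}$ tends to zero as $r\downarrow0$.
\end{definition}

This is the sense in which we ask the best hypothesis to be unique. No rate is required. For instance, let $\eta(x)=\Prob(Y=1\mid X=x)$, and suppose that $\eta(X)\neq1/2$ almost surely. Then every model whose error is the Bayes error is identifiable, because $L(h)-L(h_{Bayes})=\E[|2\eta(X)-1|\mathbf 1\{h(X)\neq h_{Bayes}(X)\}]$.

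\subsection{Estimation errors}

In the terminology of \cite{msb}, the estimation error within a model is of type II, the bias is of type III, and their sum is of type IV. We write
\[
\II_n(\M)\coloneqq\E L(\hat h_\M(\D_n))-L(\M),\qquad \III(\M)\coloneqq L(\M)-L(\Hs).
\]

\begin{definition}
The \emph{cumulative} errors of types II and IV at sample size $N$ are
\[
\cII_N(\M)\coloneqq\int_1^\infty\II_{\lfloor Nu^2\rfloor}(\M)\,du,\qquad \cIV_N(\M)\coloneqq\III(\M)+\cII_N(\M).
\]
The \emph{training gap} of $\M$ is $T_N(\M)\coloneqq L(\M)-\E\min_{h\in\M}L_{\D_N}(h)\geq0$.
\end{definition}

If $\II_n\sim cn^{-\beta}$ with $\beta>1/2$, then $\cII_N\sim\II_N/(2\beta-1)$. For power laws, therefore, the cumulative error is a fixed multiple of the ordinary one.

\section{The bias-variance law}\label{Sec3}

\subsection{The area under a learning curve}

Our first result says that the training error at one sample size measures the estimation error accumulated over all greater sample sizes.

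\begin{theorem}\label{ThArea}
There is an absolute constant $C_\star$ such that, with
\[
\Delta_N\coloneqq C_\star\frac{D\log^3(eN)}{N},
\]
every model $\M$ of VC dimension at most $D$ satisfies, for every $P$ and $N\geq1$,
\[
\sqrt{\cII_N(\M)}\leq\sqrt{T_N(\M)}+\sqrt{\Delta_N}\qquad\text{and}\qquad \II_{4N}(\M)\leq T_N(\M)+\Delta_N .
\]
If $\M$ is identifiable, then also
\[
\sqrt{T_N(\M)}\leq\sqrt{\cII_N(\M)}+\sqrt{\Delta_N}.
\]
\end{theorem}

An inequality $\sqrt x\leq\sqrt y+\sqrt\Delta$ means that $x\leq(1+\lambda)y+(1+1/\lambda)\Delta$ for all $\lambda>0$. For an identifiable model, the ratio $\cII_N/T_N$ is thus close to one as soon as either term is much greater than $\Delta_N$. Both terms can be as large as the VC bound $\sqrt{D/N}$.

In particular, if $\M$ is identifiable and $\II_n\sim cn^{-\beta}$ with $1/2<\beta<1$, then
\[
\II_n(\M)\sim(2\beta-1)\,T_n(\M).
\]
The formal case $\beta=1$ is the equality of the two quantities that underlies Akaike's criterion and the slope heuristics \cite{arlot}. At the exponent $\beta=2/3$ of cube root asymptotics \cite{kp}, the ratio is $1/3$.

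\begin{remark}
The remainder cannot be of smaller order than $D/N$. Take $D<N$ points of mass $1/N$, let all labels be $0$, and let $\M$ consist of all hypotheses vanishing off these points. Then $T_N=0$, while the ERM rule that labels unseen points by $1$ has $\II_n=(D/N)(1-1/N)^n$.
\end{remark}

\subsection{Nested models}

Training errors of nested models are ordered for every sample. Theorem \ref{ThArea} transfers this order to the learning curves.

\begin{theorem}\label{ThLaw}
Let $\M\subset\M'$ have VC dimension at most $D$, and let $\M'$ be identifiable. Then, for every $N\geq1$,
\[
\sqrt{\cII_N(\M)}\leq\sqrt{\cII_N(\M')+L(\M)-L(\M')}+2\sqrt{\Delta_N}.
\]
The same bound holds with $\II_{4N}(\M)$ in place of $\cII_N(\M)$.
\end{theorem}

By the last assertion, only the error of the larger model needs to be accumulated. Identifiability cannot be dropped, since a model with many optimal hypotheses can fit the noise at no cost (see Remark \ref{RemFlat}).

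\subsection{The target hypotheses space}

For models with the same bias, Theorem \ref{ThLaw} has consequences for the learning curves themselves.

\begin{corollary}[Occam's razor]\label{CorRazor}
Let $\M\subset\M'$ have finite VC dimension, with $\M'$ identifiable and $L(\M)=L(\M')$.
\begin{enumerate}
\item[(a)] If $n\,\II_n(\M)/\log^3n\to\infty$, then $\limsup_n\II_n(\M')/\II_n(\M)\geq1$.
\item[(b)] For every $\beta\in(1/2,1)$,
\[
\limsup_{n\to\infty}n^\beta\,\II_n(\M)\leq\Big(\frac{2\beta}{2\beta-1}\Big)^{2\beta}\limsup_{n\to\infty}n^\beta\,\II_n(\M').
\]
\end{enumerate}
\end{corollary}

If $\Hs$ is identifiable, this applies to $\M^\star$ and any model above it. By (b), the target model attains every such rate that a model above it attains. By (a), when the two curves are power laws with a common exponent $\beta<1$, the constant of the target model is not the greater one.

\section{U-curve property}\label{Sec4}

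\subsection{U-curve on every Learning Space}

A function on a chain is U-shaped if its value at any model is at most the greater of its values at any smaller and any larger model. The cumulative error has this property up to a factor of three and the remainder.

\begin{corollary}\label{CorU}
Let $\M_1\subset\M_2\subset\M_3$ belong to a Learning Space, and let $\M_3$ be identifiable. Then, for every $N\geq1$,
\[
\sqrt{\cIV_N(\M_2)}\leq\sqrt{2\,\cIV_N(\M_1)+\cIV_N(\M_3)}+2\sqrt{\Delta_N}.
\]
\end{corollary}

Disregarding the remainder, once the cumulative error on a chain of identifiable models exceeds three times an earlier value, it never returns to that value.

\subsection{The attainable learning curves}

We now show that no further relation holds above the level of the remainder. Let $(\mathcal F,\leq)$ be a finite poset. A \emph{system of curves} on $\mathcal F$ assigns to each $a\in\mathcal F$ a number $b_a\geq0$ and an integrable function $f_a:[1,\infty)\to[0,\infty)$, with $\min_ab_a=0$.

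\begin{definition}
A system of curves is \emph{attainable} if there is a sequence of Learning Spaces $\{\M_a:a\in\mathcal F\}$ order-isomorphic to $\mathcal F$, together with ERM rules, distributions making all models identifiable, sample sizes $N\to\infty$ and scales $\epsilon>0$, along which $\Delta_N/\epsilon\to0$ and, for every $a$,
\[
\frac{\III(\M_a)}{\epsilon}\to b_a,\qquad \int_1^\infty\Big|\frac{\II_{\lfloor Nu^2\rfloor}(\M_a)}{\epsilon}-f_a(u)\Big|\,du\to0 .
\]
\end{definition}

\begin{theorem}\label{ThChar}
A system of curves is attainable if, and only if, each $f_a$ agrees almost everywhere on $(1,\infty)$ with a nonincreasing function and
\begin{equation}\label{cond}
\int_u^\infty f_a\leq\int_u^\infty f_{a'}+u\,(b_a-b_{a'})\qquad\text{for all }a\leq a'\text{ and }u\geq1 .
\end{equation}
\end{theorem}

\begin{example}[The factor three]
On the chain $1<2<3$, fix $\alpha,\gamma>0$ and take
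\[
(b_1,b_2,b_3)=(\alpha,\alpha,0),\qquad (f_1,f_2,f_3)=(0,\ \alpha+\gamma,\ \gamma)\,\mathbf 1_{[1,2)} .
\]
The only case of \eqref{cond} to check is $(\alpha+\gamma)(2-u)\leq\gamma(2-u)+\alpha u$ for $1\leq u\leq2$, which is true. The limits of $\cIV_N/\epsilon$ are $\alpha$, $2\alpha+\gamma$ and $\gamma$. Hence both coefficients in Corollary \ref{CorU} are sharp. \hfill$\square$
\end{example}

\begin{example}[A single sample size]\label{ExSingle}
Let $v_a>0$ be arbitrary, and let $K=\max_av_a/\min_av_a$. Take $b_a=0$, and let $f_a$ equal $v_a$ on $[1,2)$, equal $\min_cv_c$ on $[2,2+K|\{c:c\leq a\}|)$, and vanish afterwards. Then \eqref{cond} holds. So, on the sample sizes between $N$ and $4N$, the errors can form any landscape on any poset, even though all models are optimal. Accumulating the error is therefore necessary. \hfill$\square$
\end{example}

\section{A U-curve algorithm}\label{Sec5}

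The cumulative error involves sample sizes greater than $N$, so it cannot guide a search. There is an observable counterpart, in which one varies the noise in the training labels instead of their number.

Fix $\D_N$ and $t\in[0,1/2]$, and flip each label independently with probability $t$. For each $l$, consider the hypotheses of $\M$ that minimize the empirical error on the corrupted sample without its $l$-th point. Give that point the score $0$ if all of them predict the original label $Y_l$ at $X_l$, the score $1$ if none does, and the score $1/2$ otherwise. Let $\hat L_t(\M)$ be the average score, in expectation over the flips. Thus $\hat L_0$ is leave-one-out cross-validation. Define
\begin{equation}\label{Lhat}
\hat L(\M)\coloneqq2\int_0^{1/2}\hat L_t(\M)\,dt .
\end{equation}

\begin{proposition}\label{PropCV}
For every model and every sample,
\[
\hat L(\M)=\min_{h\in\M}L_{\D_N}(h)+R_N(\M),\qquad R_N(\M)\coloneqq\E_\sigma\max_{h\in\M}\frac1N\sum_{l=1}^N\sigma_lh(X_l),
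\]
where the $\sigma_l$ are independent uniform signs. Consequently, $\tilde L\coloneqq\hat L-\min_{h\in\Hs}L_{\D_N}(h)$ satisfies
\[
\tilde L(\M_2)\leq\tilde L(\M_1)+\tilde L(\M_3)\qquad\text{whenever }\M_1\subset\M_2\subset\M_3 .
\]
\end{proposition}

This cross-validation estimator is therefore a Rademacher penalization, of the kind introduced in \cite{kolt01,bbl}. The identity is elementary, and is a leave-one-out form of the computation behind the minimax forecaster of \cite{cb}. It gives a pruning rule valid on every Learning Space and every sample: if $\M_1\subset\M_2$ and $\tilde L(\M_2)>2\tilde L(\M_1)$, then no model containing $\M_2$ minimizes $\hat L$.

For large samples a simpler search suffices. The \emph{descent algorithm} starts at $\Hs$ and moves to any lower immediate neighbor with strictly smaller $\hat L$, until there is none. We say that $P$ \emph{separates} $\LH$ if, whenever $\M\subsetneq\M'$ in $\LH$, some $g\in\M'$ has $\inf_{h\in\M}\mathrm{dist}(g,h)>0$.

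\begin{theorem}\label{ThAlg}
Suppose that $\Hs\in\LH$ is identifiable and that $P$ separates $\LH$. The descent algorithm makes at most $D$ moves. With probability tending to one as $N\to\infty$, it stops at a model that is minimal, under inclusion, among the optimal ones. If there is only one such model, then it is $\M^\star$, and with probability tending to one it is the unique minimizer of $\hat L$ on $\LH$.
\end{theorem}

On a Learning Space formed by the $2^d$ subsets of $d$ features, for example, the algorithm evaluates $O(d^2)$ models.

\section{Discussion}\label{Sec6}

\subsection{Main results}

The preference for the target model and the U-curve phenomenon are properties of ERM itself, and need no special structure in the Learning Space. They hold for the cumulative error, and Example \ref{ExSingle} shows that they fail at a single sample size. Theorem \ref{ThChar} describes all the freedom that remains. For an identifiable model, and above the level of the remainder, a deep second descent must be paid for by a slowly decaying learning curve.

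\subsection{Implicit regularization}

It is suggested in \cite{msb} that resampling regularizes complexity without a penalty. For the estimator \eqref{Lhat}, Proposition \ref{PropCV} makes this an identity and names the implicit penalty. Theorem \ref{ThAlg} shows that this penalty is strong enough to single out the target model.

\subsection{Limitations and perspectives}

Theorems \ref{ThArea} and \ref{ThLaw} say nothing about errors of order $\Delta_N$ or less, such as those of noiseless problems, and we do not know the right power of the logarithm in $\Delta_N$. Theorem \ref{ThAlg} is asymptotic, and the sample size it requires depends on $P$. We claim no worst-case saving from the pruning rule. It would be useful to know which natural Learning Spaces obey the razor at each sample size, up to a constant factor.

\appendix
\section{Proof of results}\label{AppA}

We first compare expected maxima of sums with their Gaussian counterparts. Smoothing the maximum and interpolating is the method of \cite{chatterjee05,cck}. Rates close to $n^{-1/2}$ for probabilities of rectangles are now known under general covariances \cite{cckk,lm}. We need a bound that is linear in $\log p$ and has no condition on the variances. We prove it directly, as a tool, and claim no priority for it.

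\begin{lemma}\label{LemMax}
Let $V,V_1,V_2,\dots$ be independent and identically distributed centered vectors in $[-1,1]^p$, $p\geq2$. Let $S_n=V_1+\dots+V_n$, and let $G$ be centered Gaussian with the covariance $\Sigma$ of $V$. For all $a\in\mathbb R^p$ and $n\geq1$,
\[
\Big|\E\max_j(a_j+S_{n,j})-\E\max_j(a_j+\sqrt n\,G_j)\Big|\leq C\log p\,\log(en).
\]
\end{lemma}

\begin{proof}
Write $G=\Gamma g$, with $\Gamma=\Sigma^{1/2}$ and $g$ standard Gaussian. Let $F_0(x)=\log\sum_je^{x_j}$, so that $0\leq F_0(x)-\max_jx_j\leq\log p$. Put
\[
q_j=\partial_jF_0,\qquad F_t(x)=\E F_0(x+\sqrt tG),\qquad \pi_j(x)=\partial_jF_t(x)=\E q_j(x+\sqrt tG).
\]
The $\pi_j$ are positive and sum to one. The function $q_j(x)=e^{x_j-F_0(x)}$ is log-concave. Since marginals of log-concave functions are log-concave \cite{prekopa}, so is $\pi_j$.

\emph{The Taylor remainder.} Fix $x$, $t>0$ and $v\in[-1,1]^p$. Let $u_j=\langle\nabla\log\pi_j(x),v\rangle$ and $I(v)=\sum_j\pi_j(x)u_j^2$. As $\langle\nabla q_j,v\rangle=q_j(v_j-\sum_iq_iv_i)$, we have $|u_j|\leq2$. By log-concavity, for $0\leq\theta\leq1$,
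\[
\xi_j(\theta)\coloneqq\pi_j(x+\theta v)-\pi_j(x)(1+\theta u_j)\leq\pi_j(x)(e^{\theta u_j}-1-\theta u_j)\leq2\theta^2\pi_j(x)u_j^2 .
\]
The $\xi_j(\theta)$ sum to zero, so this one-sided bound gives $\sum_j|\xi_j(\theta)|\leq4\theta^2I(v)$. Since $F_t(x+v)-F_t(x)=\int_0^1\sum_jv_j\pi_j(x+\theta v)\,d\theta$, we obtain
\begin{equation}\label{taylor}
\Big|F_t(x+v)-F_t(x)-\langle\nabla F_t(x),v\rangle-\tfrac12\langle v,\nabla^2F_t(x)v\rangle\Big|\leq\tfrac43I(v).
\end{equation}

\emph{The mean of $I(V)$.} By Gaussian integration by parts, $m_j\coloneqq\sqrt t\,\Gamma\nabla\log\pi_j(x)$ is the mean of $g$ under the law with density $q_j(x+\sqrt t\Gamma g)/\pi_j(x)$ relative to the standard Gaussian law. This density is at most $1/\pi_j(x)$. Jensen's inequality for $e^{\langle m_j,g\rangle}$ under that law gives $e^{|m_j|^2}\leq e^{|m_j|^2/2}/\pi_j(x)$. Therefore
\begin{equation}\label{fisher}
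\E I(V)=\frac1t\sum_j\pi_j(x)|m_j|^2\leq\frac2t\sum_j\pi_j(x)\log\frac1{\pi_j(x)}\leq\frac{2\log p}{t}.
\end{equation}

\emph{Interpolation.} Let $(K_t)$ be an independent Poisson process of rate one, and let $\varphi(t)=\E F_{n-t}(a+S_{K_t})$. The derivatives of $F_0$ of positive order are bounded, and $\partial_tF_t=\frac12\mathrm{tr}(\Sigma\nabla^2F_t)$. Hence $\varphi'(t)$ is the expectation of
\[
F_{n-t}(x+V)-F_{n-t}(x)-\tfrac12\mathrm{tr}(\Sigma\nabla^2F_{n-t}(x))
\]
at $x=a+S_{K_t}$. By \eqref{taylor}, \eqref{fisher} and $I\leq4$, we have $|\varphi'(t)|\leq\frac43\min\{4,2\log p/(n-t)\}$. Integrating, and writing $\psi(m)=\E\max_j(a_j+S_{m,j})$,
\[
\Big|\E\psi(K_n)-\E\max_j(a_j+\sqrt nG_j)\Big|\leq\log p+\tfrac43(4+2\log p\,\log n).
\]

\emph{Fixing the number of terms.} By Jensen's inequality, $\psi$ is nondecreasing. Let $J$ be the least index maximizing $a_j+S_{m,j}$. By exchangeability and the maximal inequality for sub-Gaussian variables,
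\[
\psi(m)-\psi(m-1)\leq\E V_{m,J}=\frac{\E S_{m,J}}m\leq\sqrt{\frac{2\log p}m}.
\]
So $|\psi(m)-\psi(n)|\leq2\sqrt{2\log p}\,|\sqrt m-\sqrt n|$. Since $\E|\sqrt{K_n}-\sqrt n|\leq\E|K_n-n|/\sqrt n\leq1$, the result follows.
\end{proof}

Fix now a model $\M$ of VC dimension at most $D$. Let $\nu_n(h)=\sqrt n(L(h)-L_{\D_n}(h))$, and let $(G(h))_{h\in\M}$ be the centered Gaussian process with the covariance of $\nu_1$.

\begin{lemma}\label{LemVC}
There is an absolute constant $C_0\geq1$ such that, for all bounded $a:\M\to\mathbb R$ and all $n\geq1$,
\[
\Big|\E\sup_\M(\nu_n+a)-\E\sup_\M(G+a)\Big|\leq\eta_n\coloneqq\frac{C_0D\log^2(en)}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
By \cite{haussler}, for $0<\delta\leq1$ the model is covered by at most $e(D+1)(2e/\delta)^D$ balls of radius $\delta$ in $\mathrm{dist}$ with centers in $\M$. Since $\mathrm{Var}(G(h)-G(g))\leq\mathrm{dist}(h,g)$, Dudley's entropy bound \cite[Corollary 2.2.8]{vw} gives
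\begin{equation}\label{dudley}
\E\sup_{\mathrm{dist}(h,g)\leq\delta}|G(h)-G(g)|\leq C\sqrt{D\delta\log(e/\delta)} .
\end{equation}

Let $z$ be the expected supremum of $|\{l\leq n:h(X_l)\neq g(X_l)\}|$ over the pairs with $\mathrm{dist}(h,g)\leq1/n$. By Sauer's lemma, each sample has at most $(n+1)^{2D}$ such sets of indices. Symmetrization, the sub-Gaussian maximal inequality and Jensen's inequality give $z\leq1+4\sqrt{zD\log(n+1)}$, so $z\leq2+16D\log(n+1)$. Hence
\begin{equation}\label{modulus}
\E\sup_{\mathrm{dist}(h,g)\leq1/n}|\nu_n(h)-\nu_n(g)|\leq\frac{1+z}{\sqrt n}\leq\frac{CD\log(en)}{\sqrt n}.
\end{equation}

Partition $\M$ into $p$ nonempty cells, with $\log p\leq CD\log(en)$, so that cell $j$ lies within $1/n$ of some $h_j\in\M$. If $p=1$, repeat the cell. Let $a_j$ be the supremum of $a$ on cell $j$. Replacing $\sup(G+a)$ by $\max_j(G(h_j)+a_j)$, and likewise for $\nu_n$, changes the expectations by at most \eqref{dudley} with $\delta=1/n$ and \eqref{modulus}. Apply Lemma \ref{LemMax} to the vectors $(L(h_j)-\mathbf 1\{h_j(X_l)\neq Y_l\})_j$ and the shifts $\sqrt n\,a_j$, and divide by $\sqrt n$.
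\end{proof}

Write $\mathcal E(h)=L(h)-L(\M)\in[0,1]$, and define
\[
W(s)\coloneqq\E\sup_{h\in\M}\big[G(h)-s\,\mathcal E(h)\big],\qquad s\geq0 .
\]
This function is finite, nonnegative, nonincreasing, convex and $1$-Lipschitz. Let $\rho$ be minus its right derivative. Then $\rho$ is nonincreasing, with values in $[0,1]$.

\begin{lemma}\label{LemW}
For all $n\geq1$ and $s\geq0$,
\begin{gather}
|W(\sqrt n)-\sqrt n\,T_n|\leq\eta_n,\label{Wa}\\
W(s)\geq W(\sqrt n)-(s-\sqrt n)\,\II_n-2\eta_n .\label{Wb}
\end{gather}
Consequently, for $0<y\leq\sqrt n$,
\begin{equation}\label{Wc}
\rho(\sqrt n+y)-\frac{2\eta_n}y\leq\II_n\leq\rho(\sqrt n-y)+\frac{2\eta_n}y .
\end{equation}
If $\M$ is identifiable, then $W(s)\to0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Let $W_n(s)=\E\sup(\nu_n-s\mathcal E)$. By Lemma \ref{LemVC}, $|W_n(s)-W(s)|\leq\eta_n$. We have $\nu_n-\sqrt n\,\mathcal E=\sqrt n(L(\M)-L_{\D_n})$, which is maximized by $\hat h=\hat h_\M(\D_n)$. So $W_n(\sqrt n)=\sqrt nT_n$, and
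\[
W_n(s)\geq\E\big[\nu_n(\hat h)-s\mathcal E(\hat h)\big]=W_n(\sqrt n)-(s-\sqrt n)\,\II_n .
\]
This proves \eqref{Wa} and \eqref{Wb}. Taking $s=\sqrt n\pm y$ in \eqref{Wb} and using convexity gives \eqref{Wc}.

Finally, fix $r>0$ and $h_0$ with $\mathcal E(h_0)\leq r$. Separating the hypotheses with $\mathcal E\leq r$ from the others,
\[
W(s)\leq\E\sup_{\mathcal E(h)\leq r}\big[G(h)-G(h_0)\big]+\E\Big(\sup_\M G-G(h_0)-sr\Big)_+ .
\]
The last term vanishes as $s\to\infty$. Under identifiability, the first vanishes as $r\to0$, by \eqref{dudley}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThArea}]
Let $r=\sqrt N$ and $n(x)=\lfloor(r+x)^2\rfloor\geq N$. Then
\[
r\,\cII_N=\int_0^\infty\II_{n(x)}\,dx,\qquad r+x-1/r\leq\sqrt{n(x)}\leq r+x .
\]
Fix $\lambda\in(0,1)$ and apply \eqref{Wc} with $y=\lambda x$. As $\II_n$ and $\rho$ lie in $[0,1]$,
\begin{equation}\label{sandwich}
\rho\big(r+(1+\lambda)x\big)-\frac{\zeta(x)}\lambda\leq\II_{n(x)}\leq\rho\big(r-1/r+(1-\lambda)x\big)+\frac{\zeta(x)}\lambda,
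\end{equation}
where $\zeta(x)=\min\{1,2\eta_{n(x)}/x\}$.

For $n\geq N$, we have $\log(en)\leq\log(eN)(1+\log(n/N))$, so $\eta_n\leq C\eta_N(N/n)^{1/4}$. Hence $\eta_{n(x)}\leq C\eta_N(1+x/r)^{-1/2}$. Splitting the integral at $1/r$ and $r$,
\[
\int_0^\infty\zeta(x)\,dx\leq\frac1r+C\eta_N(\log N+2).
\]
Choose $\delta=CD\log^3(eN)/N$ so that $r\delta$ exceeds both this bound and $1/r+\eta_N+2\eta_{4N}$. By \eqref{Wa}, $W(r-1/r)\leq r(T_N+\delta)$ and $W(r)\geq r(T_N-\delta)$.

Integrating the right-hand inequality of \eqref{sandwich}, and using $W\geq0$, gives
\[
\cII_N\leq\frac{T_N+\delta}{1-\lambda}+\frac\delta\lambda .
\]
If $\M$ is identifiable, then $W(\infty)=0$, and the left-hand inequality gives
\[
\cII_N\geq\frac{T_N-\delta}{1+\lambda}-\frac\delta\lambda,\qquad\text{so}\qquad T_N\leq\frac{\cII_N}{1-\lambda}+\frac{3\delta}\lambda .
\]
The infimum of $\alpha/(1-\lambda)+\gamma/\lambda$ over $\lambda\in(0,1)$ is $(\sqrt\alpha+\sqrt\gamma)^2$. Both square root inequalities follow, with $\Delta_N=4\delta$. Lastly, \eqref{Wb} with $n=4N$ and $s=r$ gives $r\,\II_{4N}\leq W(r)+2\eta_{4N}\leq r(T_N+\delta)$.
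\end{proof}

\begin{proof}[Proof of Theorem \ref{ThLaw}]
The minimum of $L_{\D_N}$ on $\M'$ is at most its minimum on $\M$. So $T_N(\M)\leq T_N(\M')+b$, where $b=L(\M)-L(\M')$. For nonnegative numbers,
\begin{equation}\label{triangle}
\sqrt{(x+y)^2+b}\leq\sqrt{x^2+b}+y .
\end{equation}
Theorem \ref{ThArea} for $\M'$ therefore gives $\sqrt{T_N(\M)}\leq\sqrt{\cII_N(\M')+b}+\sqrt{\Delta_N}$. Now apply the first two inequalities of Theorem \ref{ThArea} to $\M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorRazor}]
(a) By Theorem \ref{ThArea}, $\cII_N(\M)$ is finite. Since it is at least $\min_{N\leq n\leq4N}\II_n(\M)$, the hypothesis gives $\cII_N(\M)/\Delta_N\to\infty$. If $\II_n(\M')\leq\theta\,\II_n(\M)$ for some $\theta<1$ and all large $n$, then $\cII_N(\M')\leq\theta\,\cII_N(\M)$ for large $N$. This contradicts Theorem \ref{ThLaw}.

(b) Let $c$ be finite and greater than the upper limit on the right-hand side. Since $\Delta_N=o(N^{-\beta})$, Theorem \ref{ThArea} gives
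\[
T_N(\M)\leq T_N(\M')\leq(1+o(1))\frac{cN^{-\beta}}{2\beta-1}.
\]
Let $\theta=1-1/(2\beta)$ and $N=\lfloor\theta^2n\rfloor$. By \eqref{Wa}, \eqref{Wb} and $W\geq0$,
\[
\II_n(\M)\leq\frac{\sqrt N\,T_N(\M)+\eta_N+2\eta_n}{\sqrt n-\sqrt N}\leq(1+o(1))\frac{c\,\theta^{1-2\beta}\,n^{-\beta}}{(2\beta-1)(1-\theta)} .
\]
The last denominator equals $\theta$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorU}]
Apply Theorem \ref{ThLaw} to $\M_2\subset\M_3$, and then \eqref{triangle} with $b=\III(\M_2)$. This gives
\[
\sqrt{\cIV_N(\M_2)}\leq\sqrt{2\,\III(\M_2)-\III(\M_3)+\cII_N(\M_3)}+2\sqrt{\Delta_N}.
\]
It remains to note that $\III(\M_2)\leq\III(\M_1)\leq\cIV_N(\M_1)$ and $\III(\M_3)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThChar}]
\emph{Necessity.} Fix $u\geq1$ and let $N'=\lfloor Nu^2\rfloor$. A change of variables shows that $\cII_{N'}(\M_a)/\epsilon\to u^{-1}\int_u^\infty f_a$. As $\Delta_{N'}/\epsilon\to0$, Theorem \ref{ThLaw} yields \eqref{cond}.

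For $m<n$, apply \eqref{Wb} to both sample sizes with $s=(\sqrt m+\sqrt n)/2$. By the convexity of $W$,
\[
\II_n\leq\II_m+\frac{4(\eta_m+\eta_n)}{\sqrt n-\sqrt m}.
\]
When $m=\lfloor Nu^2\rfloor$ and $n=\lfloor Nv^2\rfloor$, with $u<v$ fixed, the last term is $o(\epsilon)$. Passing to a subsequence along which the rescaled curves converge almost everywhere shows that $f_a$ has a nonincreasing version.

\emph{Reduction to finitely many lines.} Assume the conditions, and take each $f_a$ nonincreasing and right-continuous on $(1,\infty)$. The function $\phi_a(u)=b_au-\int_u^\infty f_a$ is concave on $[1,\infty)$. Condition \eqref{cond} says that $\phi_c\geq\phi_a$ when $c\leq a$, and this implies $b_c\geq b_a$.

Let $U\subset(1,\infty)$ be finite. Let $\Lambda_a$ be the set of the following lines, for all $c\leq a$: the line $u\mapsto b_cu$, and the right tangents to $\phi_c$ at the points of $U$. The tangent at $v$ is $u\mapsto ru-w$, with
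\[
r=b_c+f_c(v),\qquad w=vf_c(v)+\int_v^\infty f_c\geq0 .
\]
All lines of $\Lambda_a$ lie above $\phi_a$. Their least slope is $b_a$, and the only one with this slope is $u\mapsto b_au$, because $f_c(v)=0$ forces $w=0$.

Let $\phi_a^U$ be the lower envelope of $\Lambda_a$, and let $f_a^U=(\phi_a^U)'-b_a\geq0$. The function $\phi_a^U$ is concave, agrees with $\phi_a$ on $U$, and equals $b_au$ for large $u$. As $U$ increases to a dense subset of $(1,\infty)$, comparison with the slopes of chords gives $f_a^U\to f_a$ almost everywhere. Moreover,
\[
\int_1^\infty f_a^U=b_a-\phi_a^U(1)\leq b_a-\phi_a(1)=\int_1^\infty f_a .
\]
By the lemmas of Fatou and Scheff\'e, $f_a^U\to f_a$ in $L^1$. A diagonal argument shows that it is enough to attain $(b_a,f_a^U)$ for a fixed $U$.

\emph{Construction.} List the distinct lines of $\bigcup_a\Lambda_a$ as $u\mapsto r_ju-w_j$, for $j=1,\dots,J$, and identify each line with its index. In the rest of this proof, constants may depend on these lines and on $\mathcal F$. For a large integer $m$, put
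\[
N=m^2,\qquad \mu=\frac1{2m(1+\sum_jw_j)},\qquad \epsilon=\sqrt{\frac\mu{2\pi}} .
\]
The domain consists of:
\begin{itemize}
\item for each $j$, a block $\mathcal X_j$ of $\lfloor w_jm\rfloor$ points, each with mass $\mu$ and a fair coin as its label;
\item for each $j$, a point $z_j$ with mass $\epsilon r_j$ and label $0$;
\item a point $z_0$ with the remaining mass and label $0$;
\item for each $a\in\mathcal F$, a point $p_a$ of mass zero.
\end{itemize}
Let $\mathcal K_j$ be the hypotheses that equal $1$ at $z_j$, are arbitrary on $\mathcal X_j$, and vanish elsewhere. Let $\M_a$ consist of all modifications of members of $\bigcup_{j\in\Lambda_a}\mathcal K_j$ on the set $\{p_c:c\leq a\}$.

Then $\M_a\subset\M_{a'}$ exactly when $a\leq a'$. Also
\[
d_{VC}(\M_a)=d_{VC}\Big(\bigcup_{j\in\Lambda_a}\mathcal K_j\Big)+|\{c:c\leq a\}|
\]
is strictly increasing in $a$, so these models form a Learning Space of their union. We may take $D=O(m)$, whence $\Delta_N/\epsilon=O(m^{-1/2}\log^3m)\to0$.

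Denote the zero function by $0$. Every member of $\mathcal K_j$ has error $L(0)+\epsilon r_j$, so $\III(\M_a)=\epsilon b_a$. The line of least slope in $\Lambda_a$ has an empty block, so $\M_a$ is identifiable.

\emph{The learning curves.} Let $n=\lfloor Nu^2\rfloor$, and let $S_x$ be the number of labels $1$ minus the number of labels $0$ observed at $x$. Define
\[
Q_j\coloneqq\frac u\epsilon\Big(\min_{\mathcal K_j}L_{\D_n}-L_{\D_n}(0)\Big)=\frac u{\epsilon n}\Big(|\{l:X_l=z_j\}|-\sum_{x\in\mathcal X_j}(S_x)_+\Big).
\]
Lemma \ref{LemMax} with $p=2$ gives $\E(S_x)_+=\epsilon\sqrt n+O(\log(en))$. Hence $\E Q_j=r_ju-w_j+o(1)$ as $m\to\infty$, uniformly in $u\geq1$. One observation changes $Q_j$ by at most $2u/(\epsilon n)$, so the Efron--Stein inequality gives $\mathrm{Var}\,Q_j=O(u^2/(\epsilon^2n))=O(1/m)$, also uniformly.

Any ERM rule on $\M_a$ chooses a family $\mathcal K_j$ that minimizes $Q_j$ over $\Lambda_a$. For all but finitely many $u$ the lowest line is unique, and its family is chosen with probability tending to one. So $\II_n(\M_a)/\epsilon\to f_a^U(u)$ for those $u$.

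These ratios are bounded by $\max_jr_j$. For large $u$, every line of $\Lambda_a$ with slope greater than $b_a$ exceeds $b_au$ by a positive multiple of $u$. Chebyshev's inequality then bounds the ratios by $O(u^{-2})$, uniformly in large $m$. Dominated convergence gives convergence in $L^1$.
\end{proof}

\begin{remark}\label{RemFlat}
In this construction, take a chain of two models with $b_1=b_2=0$ and $f_1=f_2=\mathbf 1_{[1,2)}$. Give the larger model the additional line $u\mapsto-w$, with $w>\max_jw_j$. That model is no longer identifiable. The new line is the lowest for all $u\geq1$, so the same computation gives $\cII_N(\M_2)/\epsilon\to0$, while $\cII_N(\M_1)/\epsilon\to1$ for $U=\{3/2\}$. Hence Theorem \ref{ThLaw} fails without identifiability.
\end{remark}

\begin{proof}[Proof of Proposition \ref{PropCV}]
For $y\in\{0,1\}^N$, let $\Psi(y)=\min_{h\in\M}\sum_l\mathbf 1\{h(X_l)\neq y_l\}$. Fix $l$ and the coordinates of $y$ other than $l$. Let $\alpha$ and $\gamma$ be the least numbers of mistakes on these coordinates among the hypotheses with $h(X_l)=Y_l$ and $h(X_l)\neq Y_l$, respectively, with $\min\emptyset=\infty$. Changing $y_l$ from $Y_l$ to $1-Y_l$ changes $\Psi$ by
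\[
\min\{\alpha+1,\gamma\}-\min\{\alpha,\gamma+1\}.
\]
This is $1$, $0$ or $-1$ according as $\alpha<\gamma$, $\alpha=\gamma$ or $\alpha>\gamma$. In each case it is one minus twice the score of the point.

Let $\bar\Psi(t)$ be the mean of $\Psi$ at the corrupted labels. Differentiating in each flip probability gives $\bar\Psi'(t)=N(1-2\hat L_t(\M))$. We have $\bar\Psi(0)=N\min_\M L_{\D_N}$. At $t=1/2$ the signs $\sigma_l=2y_l-1$ are uniform, and
\begin{equation}\label{signs}
\mathbf 1\{h(X_l)\neq y_l\}=\tfrac12-\sigma_l\big(h(X_l)-\tfrac12\big).
\end{equation}
So $\bar\Psi(1/2)=N/2-NR_N(\M)$, and integration over $[0,1/2]$ proves the identity.

The identity writes $\tilde L$ as the sum of two nonnegative functions of the model, one nonincreasing and one nondecreasing. At $\M_2$, the first is at most $\tilde L(\M_1)$ and the second is at most $\tilde L(\M_3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThAlg}]
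Each move lowers the VC dimension, so there are at most $D$ moves.

Let $B$ be the centered Gaussian process with $\E B(h)B(g)=\E[h(X)g(X)]$, and let $w(\M)=\E\sup_\M B$. Lemma \ref{LemVC}, applied with fair coins as labels, and \eqref{signs} give $\sqrt N\,\E R_N(\M)\to w(\M)$. Conditional Rademacher averages are self-bounding, so $\mathrm{Var}(NR_N)\leq\E(NR_N)=O(\sqrt N)$ \cite[Section 3.3]{blm}. Hence $\sqrt NR_N(\M)\to w(\M)$ in probability. By Proposition \ref{PropCV} and the uniform law of large numbers, $\hat L(\M)\to L(\M)$ in probability.

If $\M$ is optimal, then $\min_\M L_{\D_N}-\min_\Hs L_{\D_N}$ is nonnegative with mean $T_N(\Hs)-T_N(\M)\leq T_N(\Hs)$. Since $\Hs$ is identifiable, Lemma \ref{LemW} gives $T_N(\Hs)=o(N^{-1/2})$. Therefore $\sqrt N\,\tilde L(\M)\to w(\M)$ in probability.

We claim that $w(\M)<w(\M')$ when $\M\subsetneq\M'$. Take $g\in\M'$ at distance at least $\delta>0$ from every member of $\M$. By the Cameron--Martin theorem, the law of
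\[
B_\theta(h)=B(h)+\theta\,\E[(2g(X)-1)h(X)]
\]
is equivalent to that of $B$. Moreover, $B_\theta(g)-B_\theta(h)=B(g)-B(h)+\theta\,\mathrm{dist}(g,h)$. For large $\theta$, then, $B_\theta(g)>\sup_\M B_\theta$ with positive probability. The same is true of $B$, which proves the claim.

As $\LH$ is finite, with probability tending to one both of the following hold: every optimal model has smaller $\hat L$ than every other model, and $\hat L$ is strictly increasing along chains of optimal models. On this event, the algorithm visits only optimal models. An optimal model that is not minimal has a lower immediate neighbor containing a smaller optimal model, or equal to it. That neighbor is optimal and has smaller $\hat L$, so the algorithm does not stop there, and the model does not minimize $\hat L$. Finally, a unique minimal optimal model is contained in every optimal model, so it has the least VC dimension and is $\M^\star$.
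\end{proof}

\section{Partition Lattice and ordinary validation}\label{AppB}

Two assertions of \cite{msb} about ordinary validation do not hold as stated, which is why we do not build on them. In the Partition Lattice, each partition of a finite domain gives the model of the hypotheses that are constant on its blocks.

Proposition 2 of \cite{msb} asserts that a model whose validation error does not exceed that of any immediate neighbor is best on every chain through it. Let $\mathcal X=\{1,2,3\}$. Train on three copies of $(1,1)$, two of $(2,0)$ and two of $(3,0)$, and validate on $(1,0)$. The finest partition and its three neighbors all predict $1$ at the point $1$, and have validation error one. The coarsest partition predicts $0$ and has validation error zero.

Theorem 1 of \cite{msb} ends by asserting that the selected model is $\M^\star$ with probability tending to one. Let $X$ be uniform on two points and let $Y$ be an independent fair coin, so that $\M^\star$ consists of the constants. With probability tending to $1/2$ the two training majorities differ, and the two trained hypotheses then disagree at one point. An independent validation sample of growing size favors the larger model with conditional probability tending to $1/2$. So the larger model is selected with probability tending to $1/4$. Here $\Hs$ is not identifiable, so this example also lies outside Theorem \ref{ThAlg}.

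\end{document}
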